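# A Short Primal Proof of Finite Feasibility in Sequential Convex Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kheirandishfard, Zohrizadeh, Alimo, Kamangar and Madani showed that a penalized convex relaxation of a difference of convex program returns a feasible point in one round, provided that the initial guess is regular and close to the feasible set. Their proof builds a dual certificate from the Lagrange multipliers of an auxiliary nonconvex problem. We give a direct proof: if the solution violated a constraint, a small move orthogonal to the gradients of the other constraints would lower its cost. The argument needs no auxiliary nonconvex problem, no multipliers and no duality, and it works under a weaker hypothesis.**

## I. Introduction

We study difference of convex programs

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\triangleq u_0(x)-v_0(x) \tag{1a}$$

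$$\text{subject to}\quad f_k(x)\triangleq u_k(x)-v_k(x)\le 0,\qquad k\in\mathcal M, \tag{1b}$$

in which $\mathcal M=\{1,\dots,m\}$ and all $u_k,v_k:\mathbb R^n\to\mathbb R$ are convex.

Sequential methods for (1) linearize the functions $v_k$ and often penalize constraint violations [1], [2], so their iterates need not be feasible. The paper [3] introduces a penalized relaxation, and its main result [3, Theorem 2] gives explicit conditions under which a single round produces a feasible point.

The only proof of this result known to us is the original one. It shows that an auxiliary nonconvex problem has a global minimizer, locates that minimizer, and verifies a constraint qualification there. It then invokes the Lagrange multiplier theorem, bounds the multipliers, and converts them into a dual solution of the relaxation. The papers [4], [5] follow the same plan for quadratically-constrained problems. The paper [6, Section 4.5] establishes exactness of a related convex subproblem by means of error bounds.

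In this paper, we examine the solution of the relaxation itself and test its optimality against one point and one direction. The tools are first-order expansion and orthogonal projection. The proof also removes two terms from the original bound on the penalty parameter and lowers a constant from 3 to the best possible value 2.

The ingredients have a history. Slack variables are a standard way to write the $\ell_1$ penalty [7], [8], whose difference of convex form appears in [1, Section 5]. Excluding infeasible minimizers by a descent direction is a classical device in exact penalization; see [9], [10, Section 4] and [11]. Our comparison with a nearest feasible point and our norm estimates are short forms of estimates in [3, Lemmas 1–3], and they are proved here in full. Our contribution is to apply them directly to the relaxation, with a direction that makes the rest of the original argument unnecessary.

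### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $[t]_+$ for $\max\{t,0\}$. The feasible set $\mathcal F$ of (1) is assumed nonempty. The Jacobians of $v=(v_0,\dots,v_m)$ and $(f_1,\dots,f_m)$ are $V$ and $J$. The weights $\mu=(\mu_0,\dots,\mu_m)$ are positive, and $\mu_{\min}$ is the smallest of them. Our $\mu_0$ is called $\mu_1$ in [3].

## II. Problem Formulation and Theoretical Results

Fix a guess $\check x\in\mathbb R^n$ and a parameter $\eta>0$. For $a\ge v(x)$, put

$$g_{\check x}(x,a)\triangleq\sqrt{\|x-\check x\|^2+\mu^\top[a-v(\check x)-V(\check x)(x-\check x)]}. \tag{2}$$

The relaxation of [3] is the convex problem

$$\underset{x\in\mathbb R^n,\ a\in\mathbb R^{m+1}}{\text{minimize}}\quad u_0(x)-a_0+\eta\, g_{\check x}(x,a)^2 \tag{3a}$$

$$\text{subject to}\quad a_k\ge u_k(x),\qquad k\in\mathcal M, \tag{3b}$$

$$a_k\ge v_k(x),\qquad k\in\{0\}\cup\mathcal M. \tag{3c}$$

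We keep the standing assumptions of [3], which include the existence of the derivatives that they mention.

**Assumption 1.** *For some $\alpha,\beta\ge0$ and all $x,y\in\mathbb R^n$,*

$$|f(x)-f(y)|\le\alpha\|x-y\|^2+\beta\|x-y\|, \tag{4a}$$

$$\|\nabla f(x)-\nabla f(y)\|\le\beta\|x-y\|. \tag{4b}$$

**Assumption 2.** *For some $\delta,\varepsilon\ge0$ and all $x,y\in\mathbb R^n$,*

$$\|J(x)-J(y)\|\le\delta\|x-y\|, \tag{5a}$$

$$\|V(x)-V(y)\|\le\varepsilon\|x-y\|. \tag{5b}$$

Two quantities from [3] measure the quality of the guess.

**Definition 1.** *The feasibility distance of $\check x$, written $g^{\min}_{\check x}$ in* [3]*, is*

$$d\triangleq\min_{x\in\mathcal F}\,g_{\check x}(x,v(x)). \tag{6}$$

**Definition 2.** *The singularity function is*

$$s(x)\triangleq\min_{\|\nu\|=1}\|J(x)^\top\nu\|. \tag{7}$$

Thus $s(x)$ is the least singular value of $J(x)$ when its rows are independent, and zero otherwise. We abbreviate

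$$L\triangleq 2+\varepsilon\|\mu\|+\delta\mu_{\min}. \tag{8}$$

The first theorem concerns a feasible guess.

**Theorem 1.** *Suppose that $\check x\in\mathcal F$, $\eta\mu_0>1$ and $\eta\mu_{\min}s(\check x)>(L+1)\beta$. Then each optimal solution $(x^*,a^*)$ of* (3) *has $a^*=v(x^*)$, $x^*\in\mathcal F$ and $f(x^*)+\eta\|x^*-\check x\|^2\le f(\check x)$.*

*Proof.* Deferred to Section IV. □

The main theorem allows the guess to be infeasible.

**Theorem 2.** *Suppose that $\check x\in\mathbb R^n$, $\eta\mu_0>1$ and*

$$\mu_{\min}s(\check x)>Ld+(L+1)\beta/\eta. \tag{9}$$

*Then each optimal solution $(x^*,a^*)$ of* (3) *has $a^*=v(x^*)$ and $x^*\in\mathcal F$.*

*Proof.* Deferred to Section IV. □

To see that this contains [3, Theorem 2], write the hypotheses of that theorem in our notation:

$$\mu_{\min}s(\check x)>(3+\delta+\varepsilon\|\mu\|)\,d,\qquad \eta>\max\{\beta,\mu_0^{-1}\}, \tag{10a}$$

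$$\eta>\alpha+\frac{\|\nabla f(\check x)\|+(L+1)(\alpha d+\beta)}{\mu_{\min}s(\check x)-(L+1)d}. \tag{10b}$$

The denominator is understood to be positive. Discarding $\|\nabla f(\check x)\|$ and the terms with $\alpha$ gives

$$\mu_{\min}s(\check x)>(L+1)d+(L+1)\beta/\eta,$$

which implies (9). With $d=0$, the same computation shows that Theorem 1 contains [3, Theorem 1].

Positivity of the denominator is used implicitly in the proof of [3, Lemma 3]. It is exactly the first inequality of (10a), once the apparent misprint $\delta$ is replaced by $\delta\mu_{\min}$. Example 2 below shows that the theorem is false without it.

The sequential method of [3] repeats the relaxation.

> **Algorithm 1** (from [3]).
> Given $x^0$, $\mu$ and $\eta>\mu_0^{-1}$, for $j=0,1,\dots$ solve (3) with $\check x=x^j$ and let $x^{j+1}$ be the $x$-part of the solution.

It is stated in [3, Theorem 3] that the iterates converge to a local minimizer. That statement is false in general, as Example 3 shows. We prove the following version, which parallels [1, Theorem 2].

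**Theorem 3.** *Let $x^0\in\check{\mathcal F}\triangleq\{x\in\mathcal F: f(x)\le\tilde c\}$, and let $s\ge\tilde s$ on $\check{\mathcal F}$. Suppose that $\eta\mu_0>1$ and $\eta\mu_{\min}\tilde s>(L+1)\beta$. Then the iterates of Algorithm 1 stay in $\check{\mathcal F}$, their objective values are nonincreasing, and every accumulation point is a Karush–Kuhn–Tucker (KKT) point of* (1)*. If $\check{\mathcal F}$ is bounded and contains finitely many KKT points, the iterates converge.*

*Proof.* Deferred to Section IV. □

## III. Examples

Three examples with $n=m=1$ mark the limits of these results. In each, $x^*$ minimizes the convex function $P$ obtained by eliminating $a$ from (3); see (12) below.

**Example 1 (the constant 2 is optimal).** Let $u_0=v_0=v_1=0$, $u_1(x)=x$, $\mu_0=\mu_1>1/\eta$ and $\check x=d>0$. Take $\alpha=\beta=\delta=\varepsilon=0$. Then

$$P(x)=\eta(x-d)^2+\eta\mu_1[x]_+,$$

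so $x^*=[d-\mu_1/2]_+$ is feasible exactly when $\mu_1\ge2d$. Condition (9) reads $\mu_1>2d$, whereas (10a) requires $\mu_1>3d$.

**Example 2 (the denominator must be positive).** Let $v_0=v_1=0$, $u_0(x)=-x$ and $u_1(x)=x/4+[x-1]_+^2/2$. Then $\mathcal F=(-\infty,0]$, $\alpha=\varepsilon=0$ and $\beta=\delta=1$. Take $\mu_0=\mu_1=\eta=2$ and $\check x=1/9$, so that $d=1/9$ and $s(\check x)=1/4$.

Both inequalities in (10a) hold. So does (10b), because its denominator is $-1/18$. However, $P(x)=2(x-1/9)^2$ on $[0,1]$, and therefore $x^*=1/9\notin\mathcal F$.

**Example 3 (local minimality and convergence can fail).** Let $u_0=v_1=0$, $v_0(x)=\sqrt{1+x^2}$ and $u_1(x)=x-1$. Here $s\equiv1$, $\alpha=\delta=0$ and $\beta=\varepsilon=1$, so the hypotheses of [3, Theorem 3] hold for all large $\eta$. For $\check x=0$,

$$P(x)=(\eta\mu_0-1)\sqrt{1+x^2}+\eta x^2+\eta\mu_1[x-1]_+-\eta\mu_0$$

is minimized at $0$. Started there, the algorithm stays at the strict maximizer of $f$. Started at $-2$, it has no accumulation point by Theorem 3, since the only KKT points, $0$ and $1$, have objective values above $f(-2)$.

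## IV. Proofs

Put $G(x)\triangleq g_{\check x}(x,v(x))$ and $\phi\triangleq f+\eta G^2$. For every $x$,

$$G(x)\ge\|x-\check x\|\qquad\text{and}\qquad\|\nabla f(x)\|\le\beta. \tag{11}$$

The first inequality holds because each $v_k$ lies above its tangent plane at $\check x$. Since $\mathcal F$ is closed, it also shows that the minimum in (6) is attained. The second follows on dividing (4a) by $\|x-y\|$ and letting $y\to x$ along lines. In particular, $f$ is $\beta$-Lipschitz.

*Proof of Theorem 2.*

*Step 1: Eliminate $a$.* In the variables $x$ and $t=a-v(x)$, problem (3) minimizes

$$\phi(x)+(\eta\mu_0-1)t_0+\eta\sum_{k\in\mathcal M}\mu_kt_k$$

subject to $t_0\ge0$ and $t_k\ge[f_k(x)]_+$. Every entry of $t$ has a positive coefficient, so these bounds are equalities at an optimum. Hence $x^*$ minimizes

$$P(x)\triangleq\phi(x)+\eta\sum_{k\in\mathcal M}\mu_k[f_k(x)]_+ \tag{12}$$

over $\mathbb R^n$, and $a^*=v(x^*)$ will follow once we show $x^*\in\mathcal F$.

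*Step 2: Test one point.* Let $r=\|x^*-\check x\|$, and choose $\bar x\in\mathcal F$ with $G(\bar x)=d$. By (11), we have $\|x^*-\bar x\|\le r+d$ and

$$f(x^*)+\eta r^2\le P(x^*)\le P(\bar x)=f(\bar x)+\eta d^2. \tag{13}$$

Thus $\eta(r^2-d^2)\le\beta(r+d)$, which gives $r\le d+\beta/\eta$.

*Step 3: Test one direction.* Suppose that $f_k(x^*)>0$ for some $k\in\mathcal M$. Let $w$ be $\nabla f_k(x^*)$ minus its orthogonal projection onto the span of the other constraint gradients at $x^*$. Then $w=J(x^*)^\top\nu$ for some $\nu$ with $\nu_k=1$. Since $\|\nu\|\ge1$, (5a) and (7) give

$$\|w\|\ge\frac{\|J(x^*)^\top\nu\|}{\|\nu\|}\ge s(\check x)-\delta r. \tag{14}$$

Move from $x^*$ to $x^*-\tau w$, where $\tau\downarrow0$. The function $f_k$ stays positive and changes by $-\tau\|w\|^2+o(\tau)$. Every other constraint function changes by $o(\tau)$, and so does its positive part. Therefore

$$0\le P(x^*-\tau w)-P(x^*)=-\tau\nabla\phi(x^*)^\top w-\tau\eta\mu_k\|w\|^2+o(\tau).$$

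By the Cauchy–Schwarz inequality, $\eta\mu_k\|w\|\le\|\nabla\phi(x^*)\|$. Moreover,

$$\nabla\phi(x)=\nabla f(x)+2\eta(x-\check x)+\eta[V(x)-V(\check x)]^\top\mu, \tag{15}$$

so (14) and (5b) yield

$$\mu_{\min}\big(s(\check x)-\delta r\big)\le\|\nabla f(x^*)\|/\eta+(2+\varepsilon\|\mu\|)\,r.$$

Rearranging, and then using (11) and Step 2, we obtain

$$\mu_{\min}s(\check x)\le Lr+\|\nabla f(x^*)\|/\eta\le Ld+(L+1)\beta/\eta. \tag{16}$$

This contradicts (9). □

**Remark.** The method does not depend on $f$ being globally Lipschitz. Suppose that (4a)–(4b) hold only for $y=\check x$, which permits quadratic objectives, and assume (10a)–(10b) with a positive denominator. Then (13) gives

$$(\eta-\alpha)(r^2-d^2)\le2\alpha d^2+\beta(r+d).$$

If $r>d$, the right side is at most $(\alpha d+\beta)(r+d)$. Hence, in all cases, $r\le d+(\alpha d+\beta)/(\eta-\alpha)$. For infeasible $x^*$, the first inequality of (16) is unchanged. Together with (4b) and $\eta>\beta$, it gives

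$$\mu_{\min}s(\check x)\le(L+1)r+\frac{\|\nabla f(\check x)\|}{\eta}\le(L+1)d+\frac{\|\nabla f(\check x)\|+(L+1)(\alpha d+\beta)}{\eta-\alpha},$$

contrary to (10b).

*Proof of Theorem 1.* Here $d=0$, so Theorem 2 applies. The decrease in $f$ is (13) with $\bar x=\check x$. □

*Proof of Theorem 3.* Up to an affine function, $P$ equals

$$u_0+(\eta\mu_0-1)v_0+\eta\sum_{k\in\mathcal M}\mu_k\max\{u_k,v_k\}+\eta\|\cdot-\check x\|^2.$$

It is therefore strongly convex, and each iterate exists and is unique. By Theorem 1 and induction, $x^j\in\check{\mathcal F}$ and

$$f(x^{j+1})+\eta\|x^{j+1}-x^j\|^2\le f(x^j). \tag{17}$$

Let $z$ be an accumulation point. Then $z\in\check{\mathcal F}$ and $f(x^j)\downarrow f(z)$. For each $y\in\mathcal F$, optimality of $x^{j+1}$ gives

$$f(z)\le f(x^{j+1})\le f(y)+\eta\, g_{x^j}(y,v(y))^2.$$

Pass to the limit along a subsequence tending to $z$. It follows that $z$ minimizes over $\mathcal F$ the function $\phi$ formed with $\check x=z$. By (15), the gradient of this function at $z$ is $\nabla f(z)$.

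A local minimizer of a $C^1$ program with linearly independent active constraint gradients satisfies the KKT conditions [12, Theorem 12.1]. Since $s(z)\ge\tilde s>0$, this applies, and $z$ is a KKT point of (1).

Finally, suppose that $\check{\mathcal F}$ is bounded and contains finitely many KKT points. The distance from $x^j$ to that finite set then tends to zero. By (17), so does $\|x^{j+1}-x^j\|$. The nearest point of the set is therefore eventually constant, and the iterates converge to it. □

## V. Conclusion

Once its lifted variables are eliminated, the relaxation of [3] is an unconstrained $\ell_1$ penalty problem. Comparison with one feasible point keeps its minimizer near the guess, and one orthogonal direction rules out any violated constraint. This proves the feasibility theorem of [3] under a weaker condition and without Lagrange multipliers or duality.
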